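# On the Complexity of Optimal Subdivision in Exclusion Algorithms with Taylor Estimates

Claude

*Autonomous unpublished manuscript*

An exclusion algorithm verifies the global minimum of a function on a cube, up to a tolerance $\varepsilon$, by covering the cube with boxes on which a lower bound is large enough. For Taylor estimates of order $q\ge2$ and every $C^q$ function whose global minimal points are interior, we determine the least number of axis-parallel boxes up to constant factors. It is an explicit integral, and the minimal points may be singular or nonisolated. A deterministic algorithm with overlapping boxes attains this number up to a constant factor. For polynomials, it is also within logarithmic factors of every cover based on Bernstein or other polyhedral bounds of fixed degree. No branching rule can replace it: for every $\omega\ge1$ there is a polynomial in $2^{O(\omega)}$ variables on which the algorithm uses $O(\varepsilon^{-\theta})$ boxes, for some $\theta>0$, while every subdivision tree with such bounds needs $\Omega(\varepsilon^{-\omega\theta})$.

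## 1. INTRODUCTION

The cost of an exclusion (or interval branch and bound) algorithm depends on its lower bounds and on the way it subdivides the domain. The first influence is well understood at nondegenerate minima; see [11, 16]. Allgower, Erdmann, and Georg [2] introduced Taylor estimates of arbitrary order $q$ based on dominant functions. They proved that cyclic bisection keeps a bounded number of intervals per level if the function has a definite leading form of degree at most $q$ at each global minimal point. They left open the effect of other bisection schemes [2, Remark 2] and the case of more general singularities [2, Remark 26]. We treat the two questions together.

We use the notation of [2]. Inequalities and absolute values of vectors are component-wise, and $|r|_1=\sum_i|r_i|$. An interval is a box $\sigma=[m_\sigma-r_\sigma,m_\sigma+r_\sigma]$ with $r_\sigma>0$. For a multi-index $\alpha$, the symbol $\partial^\alpha$ denotes the partial derivative divided by $\alpha!$. The initial interval is $\Lambda=[-1,1]^n$, and $f^*=\min_\Lambda f$.

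Suppose that a lower bound $E_f(\sigma)\le\min_\sigma f$ is available for each $\sigma\subset\Lambda$. An algorithm with tolerance $\varepsilon>0$ may discard $\sigma$ if $E_f(\sigma)\ge M-\varepsilon$, where $M$ is a known value of $f$. When it has finished, it has covered $\Lambda$ by intervals satisfying $E_f(\sigma)\ge f^*-\varepsilon$. We call such a cover a *certificate* and denote the least size of a certificate by $N(\varepsilon)$. No subdivision scheme can use fewer intervals, even if it knows $f$ in advance.

Let $q\ge2$, and let the ordinary partial derivatives of order $q$ of $f\in C^q(\Lambda)$ be bounded in absolute value by $q!B$. For polynomials of degree less than $q$ we may take $B=0$. Set

$$p=f-f^*+\varepsilon,\qquad \lambda_i=1+\Big(\frac Bp\Big)^{1/q}+\frac{|\partial_if|}{p},\tag{1}$$

$$I_\varepsilon(X)=\int_X\lambda_1(x)\cdots\lambda_n(x)\,dx\qquad(X\subset\Lambda).\tag{2}$$

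We prove the following.

1. For Taylor estimates in the sense of Definition 6, and every such $f$ whose global minimal points are interior, $N(\varepsilon)$ has the exact order $I_\varepsilon(\Lambda)$ as $\varepsilon\to0$ (Corollary 19).
2. A simple algorithm finds and verifies the minimum after examining $O(I_\varepsilon(\Lambda))$ intervals, wherever the minimal points lie. The constant involves no condition number (Theorem 18). The algorithm bisects along all axes and rejects halves which are needlessly thin, so that its intervals overlap.
3. For a polynomial $f$, no polyhedral bound of fixed degree saves more than a factor $O(\log^n(1/\varepsilon))$. This includes Bernstein bounds and interval arithmetic with the operations $+,-,\times$ (Theorem 23).
4. There are polynomials for which every subdivision tree with such bounds is larger than any prescribed power of the cost of our algorithm (Theorem 31). The dimension grows with the power. A gap in the exponent already occurs for $n=12$.

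The closest earlier formulas concern Lipschitz functions. There the number of evaluations needed for verification is governed by $\int p^{-n}$, provided the Lipschitz bound has some slack. This is due to Hansen, Jaumard, and Lu [13] for $n=1$ and to Bachoc, Cesari, and Gerchinovitz [3] in general; Zhao [18] removed a logarithmic gap. These results are of first order and isotropic, so the shape of the cells plays no role. On the other hand, their lower bounds hold for all algorithms, while ours concern the stated classes of estimates. Counting cells by an integral is also the principle of continuous amortization [7], which is applied to subdivision into cubes in [6].

Rules for choosing the bisection axis go back at least to the maximal smear rule [14] and are compared in [9]. The recent study [17] of subdivision solvers for equations still describes the optimal choice as open. In integer programming, branching rules have been compared with the best tree [10], whereas Theorem 31 concerns the best tree itself. Its discrete relatives are the gap between certificates and decision trees [5] and the use of overlapping dyadic boxes as certificates for database joins [1].

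## 2. LOCAL EXPANSIONS AND LOWER BOUNDS

From now on $f$, $q$, and $B$ are as above. For $x\in\Lambda$ and $r\ge0$ we define

$$D(x,r)=\sum_{0<|\alpha|<q}|\partial^\alpha f(x)|\,r^\alpha+B|r|_1^q,\qquad D_i(x,r)=r_i\frac{\partial D}{\partial r_i}(x,r).\tag{3}$$

We abbreviate $D(\sigma)=D(m_\sigma,r_\sigma)$ and $D_i(\sigma)=D_i(m_\sigma,r_\sigma)$. Taylor's formula gives $|f(x+h)-f(x)|\le D(x,|h|)$. Since $D$ is a polynomial in $r$ with nonnegative coefficients and no constant term,

$$D\le D_1+\dots+D_n\le qD.\tag{4}$$

We disregard the trivial case in which $B=0$ and $f$ is constant. Then $D(x,r)>0$ for all $x\in\Lambda$ and $r>0$.

**LEMMA 5.** *Let $x,y\in\Lambda$ and $|y-x|\le jr$ with $j\ge0$. Then*

$$D(y,r)\le(j+1)^qD(x,r),\qquad r_i|\partial_if(y)|\le D_i(y,r)\le(j+1)^qD_i(x,r).$$

*Proof.* Let $|y-x|\le s$. For $|\beta|=q$ we have $|\partial^\beta f|\le q!B/\beta!$, which is the coefficient of $s^\beta$ in $B|s|_1^q$. Expanding $\partial^\alpha f$ about $x$ therefore gives $|\partial^\alpha f(y)|\le\partial_s^\alpha D(x,s)$ for $0<|\alpha|<q$. Hence each coefficient of the polynomial $r\mapsto D(y,r)$ is at most the corresponding coefficient of $r\mapsto D(x,s+r)$. It follows that $D(y,r)\le D(x,s+r)$ and $D_i(y,r)\le D_i(x,s+r)$. Now take $s=jr$. Finally, $r_i|\partial_if(y)|$ is one of the terms of $D_i(y,r)$. ∎

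**DEFINITION 6.** A lower bound $E_f(\sigma)=f(m_\sigma)-G(\sigma)$ is a *Taylor estimate* with constant $\kappa\ge1$ if, for all $\sigma\subset\Lambda$,

1. $|f(m_\sigma+th)-f(m_\sigma)|\le tG(\sigma)$ for $|h|\le r_\sigma$ and $0\le t\le1$;
2. $\kappa^{-1}D(\sigma)\le G(\sigma)\le\kappa D(\sigma)$.

**EXAMPLE 7.**

1. The choice $G=D$ has $\kappa=1$. For $B=0$ it is the polynomial estimate [2, (32)].

2. Let $g$ dominate $f$ with order $q$ in the sense of [2, Definition 13]. The estimate [2, (20)] corresponds to
$$G(\sigma)=\sum_{0<|\alpha|<q}|\partial^\alpha f(m_\sigma)|r_\sigma^\alpha+\sum_{|\beta|=q}r_\sigma^\beta\int_0^1\partial^\beta g(|m_\sigma|+tr_\sigma)\,q(1-t)^{q-1}dt .$$
The first condition holds because the $\partial^\beta g$ are nondecreasing. The second holds with $B=\max_{|\beta|=q}\partial^\beta g(1,\dots,1)$ and a constant depending only on $g,n,q$, provided that $\partial_i^qg(0)>0$ for all $i$.

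## 3. AN EXCLUSION ALGORITHM WITH OVERLAPPING INTERVALS

An interval is *dyadic* if it arises from $\Lambda$ by repeated halving along arbitrary axes.

**DEFINITION 8.** Let $\gamma=8^{-q}n^{-2}$. A dyadic interval $\sigma$ is *balanced* if $D_i(\sigma)\ge\gamma D(\sigma)$ for every $i$ with $r_\sigma(i)<1$.

Thus every axis which has ever been bisected must still account for a fixed share of $D(\sigma)$.

**ALGORITHM 9 (BALANCED EXCLUSION).**

```
Γ ← {Λ}      (current list)
Σ ← {Λ}      (all intervals ever placed on the list)
M ← f(m_Λ)
while some σ ∈ Γ has E_f(σ) < M − ε
    remove from Γ an interval σ with smallest E_f(σ)    (σ is split)
    for a = 1 : n
        for each of the two halves τ of σ along the axis a
            if τ is balanced and τ ∉ Σ
                add τ to Γ and to Σ
                M ← min(M, f(m_τ))
return M, Γ
```

We denote by $T(\varepsilon)$ the number of intervals examined, including rejected halves and repetitions.

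*Remark 10.* The selection of the smallest lower bound is Skelboe's [15], and $D_i$ is a higher order version of the smear in [14]. The usual rules consult such a quantity to choose one axis. Here it is consulted after all axes have been tried. With a heap for $\Gamma$ and a search tree for $\Sigma$, the bookkeeping takes $O(\log(2+T(\varepsilon)))$ comparisons per interval.

An unbalanced half is rejected even if it contains a minimal point. The next lemma explains why nothing is lost.

**LEMMA 11.** *For every $x\in\Lambda$ there are arbitrarily long chains $\Lambda=\sigma_0\supset\sigma_1\supset\dots\supset\sigma_l$ of balanced intervals containing $x$, each of which is a half of its predecessor.*

*Proof.* The function $\psi(t)=\log D(x,(e^{t_1},\dots,e^{t_n}))$ is the logarithm of a sum of exponentials, so it is smooth and convex. Its derivatives $s_i=\partial_i\psi=D_i/D$ satisfy $0\le s_i\le q$ and $\sum_is_i\ge1$ by (4).

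Given $K>0$, let $t^0$ minimize $\psi$ on the simplex $\{t\le0:\sum_it_i=-K\}$, and let $J=\{i:t_i^0<0\}$. For $i\in J$ we may increase $t_i$ and decrease any other $t_j$ by the same small amount. Hence $s_i(t^0)=\max_js_j(t^0)\ge1/n$. In particular, $\Phi=\sum_{i\in J}1/s_i$ is at most $n^2$ at $t^0$.

Starting from $t^0$, we solve

$$\dot t_i=s_i(t)^{-2}\quad(i\in J),\qquad\dot t_i=0\quad(i\notin J).$$

By convexity,

$$\dot\Phi=-\sum_{i,j\in J}s_i^{-2}\,(\partial_i\partial_j\psi)\,s_j^{-2}\le0 .$$

Thus $n^{-2}\le s_i\le q$ for $i\in J$ along the solution. It therefore exists until some coordinate in $J$ reaches $0$, which happens in finite time. We remove that index from $J$, which only decreases $\Phi$, and continue until $t=0$.

Reversing this path and exponentiating, we obtain a continuous nonincreasing path of radii $r$ which starts at $(1,\dots,1)$, ends with $\prod_ir_i=e^{-K}$, and satisfies

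$$D_i(x,r)\ge n^{-2}D(x,r)\quad\text{whenever }r_i<1.\tag{12}$$

Round each $r_i$ up to a power $\rho_i$ of two, and carry out simultaneous jumps one at a time. This gives a sequence of vectors $\rho$, each obtained from the previous one by halving one entry, and each satisfying $r\le\rho\le2r$ for some $r$ on the path. Its length tends to infinity with $K$. Following this sequence from $\Lambda$, we always select a half containing $x$.

Let $\sigma$ be one of the resulting intervals, with radius $\rho$. If $\rho_i<1$, then $r_i<1$, and Lemma 5 and (12) yield

$$D_i(\sigma)\ge2^{-q}D_i(x,\rho)\ge2^{-q}n^{-2}D(x,r)\ge4^{-q}n^{-2}D(x,\rho)\ge\gamma D(\sigma).\qquad∎$$

**LEMMA 13.** *Let $E_f$ be a Taylor estimate. Whenever the while condition of Algorithm 9 is tested, $\Gamma$ covers $\Lambda$. Every interval $\sigma$ which is split satisfies $p\le3\kappa D(\sigma)$ on $\sigma$.*

*Proof.* For $x\in\Lambda$, take a chain as in Lemma 11 which is longer than the number of intervals split so far. Its first unsplit member is either $\Lambda$ or a balanced half of a split interval. In both cases it belongs to $\Gamma$.

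Let $\sigma$ be selected for splitting. Since $\Gamma$ covers $\Lambda$ and $E_f(\sigma)$ is smallest, we have $E_f(\sigma)\le f^*$, that is, $f(m_\sigma)-f^*\le G(\sigma)$. Also $E_f(\sigma)<M-\varepsilon\le f(m_\sigma)-\varepsilon$, so $\varepsilon<G(\sigma)$. Hence $p(m_\sigma)\le2G(\sigma)$, and $p\le3G(\sigma)\le3\kappa D(\sigma)$ on $\sigma$. ∎

## 4. COMPLEXITY RESULTS

Throughout this section $E_f$ is a Taylor estimate with constant $\kappa$. We show that $1/\lambda_i$ is the correct local radius along the axis $i$: split intervals are not much thinner, and intervals of a certificate are not much wider.

We use the following consequence of the Remez inequality of Brudnyi and Ganzburg [4] and the equivalence of norms. There is a $\delta=\delta(n,q)\in(0,1]$ such that every polynomial $Q$ of degree less than $q$, whose coefficients have absolute sum $A$, satisfies $|Q|\ge\delta A$ on $\Lambda$ outside a set of relative volume at most $1/(2n)$.

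**LEMMA 14.** *There is a $c_0=c_0(n,q,\kappa)>0$ with the following property. Every interval $\sigma$ split by Algorithm 9 has a subset $\sigma'$ of at least half its volume on which $\lambda_i\ge c_0/r_\sigma(i)$ for all $i$.*

*Proof.* Write $m=m_\sigma$, $r=r_\sigma$, and $D=D(\sigma)$. It suffices to prove the inequality for each $i$ outside a set of relative volume $1/(2n)$. If $r_i=1$, it follows from $\lambda_i\ge1$. Otherwise $\gamma D\le D_i(\sigma)=A+R$, where

$$A=\sum_{0<|\alpha|<q}\alpha_i|\partial^\alpha f(m)|r^\alpha,\qquad R=qBr_i|r|_1^{q-1}.$$

Parametrize $\sigma$ by $x_j=m_j+r_ju_j$ with $u\in\Lambda$. By Taylor's formula, $|r_i\partial_if(x)-Q(u)|\le R$ for a polynomial $Q$ of degree less than $q$ whose coefficients have absolute sum $A$. Put $c_1=\delta\gamma/3$.

Suppose that $R\le\delta A/2$. Then $A\ge2\gamma D/3$, and outside the exceptional set of $Q$ we have $r_i|\partial_if|\ge\delta A/2\ge c_1D$. Lemma 13 gives $|\partial_if|/p\ge c_1/(3\kappa r_i)$ there.

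Suppose that $R>\delta A/2$. Then $B>0$ and $R\ge c_1D\ge c_1B|r|_1^q$. Hence $r_i\ge(c_1/q)|r|_1$, and so $Br_i^q\ge(c_1/q)^{q-1}R/q\ge(c_1/q)^qD$. Now Lemma 13 gives $(B/p)^{1/q}\ge c_1/(3\kappa qr_i)$ on all of $\sigma$. ∎

**LEMMA 15.** *Let $0<\eta<1$. There is a $C_0=C_0(q,\kappa,\eta)$ such that $E_f(\sigma)\ge f^*-\varepsilon$ implies $\lambda_i\le C_0/r_\sigma(i)$ on $\sigma\cap(1-\eta)\Lambda$ for all $i$.*

*Proof.* With the same abbreviations and $G=G(\sigma)$, the assumption reads $p(m)\ge G$. Let $x=m+h\in\sigma\cap(1-\eta)\Lambda$. Since $|h_i|\le1$, the function $\varphi(t)=p(m+th)$ is defined and positive on $[0,1+\eta]$. By Lemma 5,

$$|\varphi''(t)|\le2D(m+th,r)\le2\cdot3^q\kappa G .$$

Put $s=\min\{\eta,1/(4\cdot3^q\kappa)\}$. Definition 6 gives $\varphi(1-s)\ge sG$. Consequently

$$2p(x)=2\varphi(1)\ge\varphi(1-s)+\varphi(1+s)-2\cdot3^q\kappa Gs^2\ge sG/2 .$$

Thus $D/p(x)\le4\kappa/s$. The assertion follows from $r_i\le1$, $Br_i^q\le D$, and $r_i|\partial_if(x)|\le q2^qD$. ∎

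Near the boundary of $\Lambda$ we use a weaker property.

**DEFINITION 16.** Let $d\ge1$. An interval $\sigma\subset\Lambda$ is *$d$-regular* if

$$\lambda_i(x)\le\frac{d}{r_\sigma(i)-|x_i-m_\sigma(i)|}$$

for all $i$ and all interior points $x$ of $\sigma$.

Let $H_\varepsilon=\max_i\max_\Lambda\lambda_i$. For fixed $f$ and $B$ we have $H_\varepsilon=O(1/\varepsilon)$ as $\varepsilon\to0$.

**LEMMA 17.**

1. *If $\sigma$ is $d$-regular, then $I_\varepsilon(\sigma)\le(2d(1+\log H_\varepsilon))^n$.*
2. *If $G=D$ and $E_f(\sigma)\ge f^*-\varepsilon$, then $\sigma$ is $(2+q2^q)$-regular.*

*Proof.* The first statement follows from Fubini's theorem and $\int_0^1\min(H_\varepsilon,d/s)\,ds\le d(1+\log H_\varepsilon)$.

For the second, let $x=m+h$ be interior to $\sigma$ and put $w=1-|h_i|/r_i$. When $r$ is replaced by $|h|$, every monomial of $D(m,r)$ which contains $r_i$ loses at least the fraction $w$ of its value. These monomials add up to at least $D_i(\sigma)/q$. Therefore

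$$p(x)\ge D(m,r)-D(m,|h|)\ge wD_i(\sigma)/q .$$

Since $qBr_i^q\le D_i(\sigma)$ and $r_i|\partial_if(x)|\le2^qD_i(\sigma)$, we obtain $r_i\lambda_i(x)\le1+w^{-1/q}+q2^q/w\le(2+q2^q)/w$. ∎

**THEOREM 18.** *Let $q\ge2$, let the partial derivatives of order $q$ of $f\in C^q(\Lambda)$ be bounded by $q!B$, and let $E_f$ be a Taylor estimate with constant $\kappa$. For every $\varepsilon>0$, Algorithm 9 terminates with $M-\varepsilon\le f^*\le M$. For $0<\eta<1$,*

$$c\,I_\varepsilon((1-\eta)\Lambda)\le N(\varepsilon)\le T(\varepsilon)\le C\,I_\varepsilon(\Lambda),$$

*where $C=C(n,q,\kappa)$ and $c=c(n,q,\kappa,\eta)>0$. If $G=D$, then also*

$$N(\varepsilon)\ge c'\,\frac{I_\varepsilon(\Lambda)}{(1+\log H_\varepsilon)^n},\qquad c'=c'(n,q)>0.$$

*Proof.* No interval is split twice. By Lemma 14, the number of split intervals is at most

$$\sum_\sigma\frac{2\operatorname{vol}\sigma'}{\operatorname{vol}\sigma}=2\int_\Lambda\ \sum_{\sigma:\,x\in\sigma'}\ \prod_i\frac1{2r_\sigma(i)}\,dx .$$

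Almost every $x$ lies in only one dyadic interval of each radius. Moreover, $x\in\sigma'$ requires $r_\sigma(i)\ge c_0/\lambda_i(x)$ for all $i$. Summing a geometric series in each coordinate, we see that the integrand is at most $\prod_i(\lambda_i(x)/c_0)$. Hence the algorithm terminates, and

$$T(\varepsilon)\le1+4nc_0^{-n}I_\varepsilon(\Lambda).$$

Since $I_\varepsilon(\Lambda)\ge1$, this is the upper bound.

By Lemma 13 the final list covers $\Lambda$, and its members satisfy $E_f(\sigma)\ge M-\varepsilon$. Thus $M-\varepsilon\le f^*\le M$, the list is a certificate, and $N(\varepsilon)\le T(\varepsilon)$.

By Lemma 15, each member of any certificate carries at most $(2C_0)^n$ of the integral $I_\varepsilon((1-\eta)\Lambda)$. This gives the first lower bound. The second follows in the same way from Lemma 17. ∎

We write $\asymp$ for equality up to positive factors independent of $\varepsilon$, as $\varepsilon\to0$.

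**COROLLARY 19.** *Suppose in addition that all global minimal points of $f$ are interior to $\Lambda$. Then*

$$N(\varepsilon)\asymp T(\varepsilon)\asymp I_\varepsilon(\Lambda).$$

*If $f$ is also analytic near $\Lambda$, this common order is $\varepsilon^{-\theta}\log^j(1/\varepsilon)$ for a rational $\theta\ge0$ and an integer $j\ge0$.*

*Proof.* Choose $\eta$ so that the minimal points are interior to $(1-\eta)\Lambda$. Outside this cube the integrand is bounded independently of $\varepsilon$, and the first assertion follows.

For analytic $f$, the region under the graph of the integrand is a globally subanalytic family with parameter $\varepsilon$. By [8], the volume of such a family, where finite, is a polynomial in finitely many globally subanalytic functions of the parameter and their logarithms. These functions have Puiseux expansions at $\varepsilon=0$. Hence $I_\varepsilon(\Lambda)$ is a polynomial in $\log\varepsilon$ whose coefficients are Puiseux series. Its leading term has the stated form because $I_\varepsilon(\Lambda)\ge1$. ∎

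**EXAMPLE 20.**

1. Near a minimal point $\xi$ at which $f-f^*$ has a positive definite leading form of degree $k\le q$, we have $\lambda_i=O(1/(|x-\xi|_1+\varepsilon^{1/k}))$. If all minimal points are of this kind, then $I_\varepsilon(\Lambda)=O(\log(1/\varepsilon))$, in agreement with [2, Theorem 25].

2. Let $f=x_1^2+x_2^4$ and $B=0$. Then $\lambda_1=O(p^{-1/2})$, $\lambda_2=O(p^{-1/4})$, and the area of $\{f\le s\}$ is $O(s^{3/4})$. Hence $T(\varepsilon)=O(\log(1/\varepsilon))$. Cyclic bisection produces intervals whose radii differ by at most a factor two. By Lemma 15 it needs at least a constant times $\int_{\Lambda/2}\lambda_1^2\asymp\varepsilon^{-1/4}$ intervals.

3. Let $f=(x_1-x_2)^2+x_2^4$. For small $\varepsilon$, both $\lambda_i$ are at least a constant times $\varepsilon^{-1/2}$ where $\varepsilon^{1/2}\le|x_1-x_2|\le2\varepsilon^{1/2}$ and $|x_2|\le\varepsilon^{1/4}$. Thus $N(\varepsilon)=\Omega(\varepsilon^{-1/4})$ for every Taylor estimate. In particular, the logarithmic cost obtained in [2] does not extend to all isolated analytic minima, whatever the bisection scheme.

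## 5. SPECIAL CASE: POLYNOMIALS

In this and the next section $f$ is a polynomial, $q>\deg f$, $B=0$, and Algorithm 9 is run with $G=D$. The integral (2) then also limits what a much larger class of lower bounds can achieve. The class is defined by representations of the kind studied by Handelman [12].

**DEFINITION 21.** A number $E$ is a *polyhedral bound of degree $d$* for $f$ on $\sigma=\prod_i[a_i,b_i]$ if $f-E$ is a nonnegative linear combination of products

$$\prod_i(x_i-a_i)^{\alpha_i}(b_i-x_i)^{\beta_i},\qquad\alpha_i+\beta_i\le d .$$

**EXAMPLE 22.** The following bounds are polyhedral, with a degree independent of $\sigma$.

1. The smallest Bernstein coefficient of $f$ on $\sigma$, in any fixed degree.

2. The Taylor estimate $f(m_\sigma)-D(\sigma)$. Apply the identity
$$1\pm u_1\cdots u_l=2^{1-l}\sum_{s\in\{\pm1\}^l,\ s_1\cdots s_l=\pm1}\ \prod_j(1+s_ju_j)$$
to each Taylor term, where the $u_j$ are the variables $(x_i-m_\sigma(i))/r_\sigma(i)$, taken with repetitions.

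3. The bound obtained by evaluating a fixed expression for $f$ in interval arithmetic with $+,-,\times$. By induction, the enclosure $[u_-,u_+]$ of each subexpression $u$ gives representations of $u-u_-$ and $u_+-u$. For a product $uv$, use bilinear interpolation at the corners of $[u_-,u_+]\times[v_-,v_+]$.

**THEOREM 23.** *If $f$ has a polyhedral bound $E\ge f^*-\varepsilon$ of degree $d$ on $\sigma\subset\Lambda$, then $\sigma$ is $(d+1)$-regular. If $N$ such intervals cover $\Lambda$, then*

$$T(\varepsilon)\le C(n,q)\,\big((d+1)(1+\log H_\varepsilon)\big)^n\,N .$$

*Proof.* The polynomial $p$ differs from $f-E$ by a nonnegative constant, so it has a representation as in Definition 21. Each product $P$ in that representation satisfies $|\partial_iP|\le dP/\min(x_i-a_i,b_i-x_i)$ in the interior of $\sigma$. The same is then true of $p$. Since the denominator is at most $1$, regularity follows. Now combine Lemma 17(1) with the upper bound in Theorem 18. ∎

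## 6. COMPLEXITY OF SUBDIVISION TREES

A *subdivision tree* is a finite tree with root $\Lambda$ in which each inner node is cut into two intervals by a hyperplane $x_i=c$. The axis and the position of the cut are arbitrary. We call it an *$(\varepsilon,d)$-tree* if each leaf has a polyhedral bound $E\ge f^*-\varepsilon$ of degree $d$. Every branching rule, used with any bound from Example 22, produces such a tree if it terminates.

We construct polynomials for which all these trees are large. Let $V\subset\mathbb Z_+^k\setminus\{0\}$ be finite and nonempty, with $|v|_1\le\mu$ for $v\in V$. The rational polyhedron $K=\operatorname{conv}V+\mathbb R_+^k$ is closed upwards and does not contain $0$. Hence there are a positive integer $s$ and a finite set $\mathcal A\subset\mathbb Z_+^k\setminus\{0\}$ with

$$K=\{t\ge0:\ \alpha\cdot t\ge s\text{ for all }\alpha\in\mathcal A\}.\tag{24}$$

In $n=2k$ variables we set

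$$f(x,y)=\sum_{\alpha\in\mathcal A}z^{2\alpha},\qquad z=\frac{x-y}2,\qquad\varepsilon=4^{-sL}.\tag{25}$$

Thus $f^*=0$. Constants in this section may depend on $V$, $\mathcal A$, and $d$, but not on $L\ge1$.

**LEMMA 26.** *For the polynomial (25), $T(\varepsilon)=O(2^{\mu L}L^k)$.*

*Proof.* Consider a point at which no $z_e$ vanishes. Put $b_e=-\log_2|z_e|\ge0$ and $\ell=\min\{L,\min_\alpha\alpha\cdot b/s\}$. Then $p\ge4^{-s\ell}$. By (24) there is a $v\in\operatorname{conv}V$ such that $t=\ell v$ satisfies $t\le b$.

Since $|z_e|\le2^{-t_e}$ for all $e$, and $\alpha\cdot t\ge s\ell$ for all $\alpha\in\mathcal A$, the derivatives of $f$ with respect to $x_e$ and $y_e$ are $O(2^{t_e}4^{-s\ell})$. The integrand in (2) is therefore at most a constant times

$$\prod_e4^{t_e}\le2^{\mu L}\prod_e\min\{1/|z_e|,\,2^{\mu L}\}.$$

Each factor in the last product has integral $O(L)$ over $(x_e,y_e)$. Theorem 18 completes the proof. ∎

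A tree has to cut before it can distinguish between points which need different shapes. We express this by an adversary argument, as is customary for decision trees [5]. Let $\mathbf 1=(1,\dots,1)$.

**DEFINITION 27.** Let $L$ be a positive integer. A *capping rule* observes a vector $t\in\mathbb Z_+^k$ which starts at $0$ and is increased by one unit in one entry at a time. It maintains a vector $a$ whose entries are initially $\infty$. After each increase it may replace some infinite entries $a_e$ by integers with $t_e\le a_e\le\mu L$, provided that $a\ge Lv$ remains true for some $v\in K$. The vector $t$ may later grow beyond these caps.

We say that $V$ *forces* $\nu>0$ if, for every $C>0$ and all sufficiently large integers $L$, there is a capping rule under which

$$\min(a,t)+C\mathbf 1\in LK\quad\text{always implies}\quad|t|_1\ge\nu L .$$

**LEMMA 28.** *If $V$ forces $\nu$, then every $(\varepsilon,d)$-tree for the polynomial (25) has $\Omega(2^{\nu L}L^{-2k})$ leaves.*

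*Proof.* A tree for one tolerance is also a tree for any larger tolerance. We may therefore assume that $L$ is a large integer. We take a capping rule for the constant $C$ determined in Step 2, which does not depend on the rule.

*Step 1: A walk through the tree.* For $u\in[-1,1]^k$ without dyadic rational entries, write $u_e=\sum_{j\ge1}u_{e,j}2^{-j}$ with digits $u_{e,j}=\pm1$. Given $a$, let $u'_e$ be obtained from $u_e$ by reversing digit number $a_e+1$, and let $u'_e=u_e$ if $a_e=\infty$.

Let $Q$ be the dyadic interval containing $(u,u')$ whose radius is $2^{-t_e}$ in both coordinates $x_e$ and $y_e$. These two sides depend only on the first $t_e$ digits. Hence a new cap $a_e\ge t_e$ does not change $Q$, and an increase of $t_e$ shrinks it.

We start at the root with $t=0$ and $Q=\Lambda$. Suppose that the current node is cut at $x_e=c$ or $y_e=c$. As long as this hyperplane meets the interior of $Q$, we increase $t_e$ and let the capping rule respond. Then we pass to the child containing $Q$. This process is finite unless some $u_e$, possibly with one digit reversed, equals the position of a cut. For almost every $u$ it thus ends at a leaf $\sigma\supset Q$, with final vectors $t$ and $a$.

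*Step 2: The final vector $t$ is large.* By Theorem 23 the leaf is $(d+1)$-regular. On the interval with midpoint $m_Q$ and radius $r_Q/2$ we therefore have $|\partial_i\log p|\le2(d+1)/r_Q(i)$, and hence

$$p\le\exp(n(d+1))\,p(m_Q).$$

At $m_Q$ we have $z_e=0$ if $t_e\le a_e$, and $|z_e|=2^{-a_e-1}$ otherwise. Since $a\ge Lv$ for some $v\in K$, it follows that $p(m_Q)\le(\#\mathcal A+1)4^{-sL}$.

Now shift $x_e$ by $2^{-t_e-1}$ for every $e$ with $t_e\le a_e$. The new point lies in the smaller interval and satisfies $|z_e|\ge2^{-\min(a_e,t_e)-2}$ for all $e$. Comparing the two points, we obtain

$$4^{-\alpha\cdot\min(a,t)-2|\alpha|}\le\exp(n(d+1))\,(\#\mathcal A+1)\,4^{-sL}\qquad(\alpha\in\mathcal A).$$

Thus $\alpha\cdot\min(a,t)\ge sL-C$ for a constant $C=C(\mathcal A,d)$. Since $|\alpha|\ge1$, we have $\min(a,t)+C\mathbf 1\in LK$, and so $|t|_1\ge\nu L$.

*Step 3: Counting.* Suppose that $t_e>0$, and consider its last increase. At that moment a cut position $c$ lay in a side of $Q$ of length $4\cdot2^{-t_e}$. This side contains the corresponding final coordinate $u_e$ or $u_e'$. The leaf lies on one side of the cut, so an endpoint of its corresponding side lies between that coordinate and $c$.

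Consequently $u_e$ is within $4\cdot2^{-t_e}$ of an endpoint of the $x_e$-side of $\sigma$, or $u'_e$ is within this distance of an endpoint of the $y_e$-side. Reversing a fixed digit preserves measure. For fixed $(\sigma,t,a)$, the coordinate $u_e$ is therefore confined to a set of measure at most $32\cdot2^{-t_e}$. This also holds trivially if $t_e=0$.

There are at most $(\mu L+2)^k$ vectors $a$. If the tree has $N$ leaves, then

$$2^k\le N(\mu L+2)^k\,32^k\sum_{|t|_1\ge\nu L}2^{-|t|_1}=N\cdot O(L^{2k}2^{-\nu L}).\qquad∎$$

It remains to find sets $V$ which force more than $\mu$. We begin with a small one.

**EXAMPLE 29.** Index $k=6$ coordinates by the ordered pairs of distinct elements of $\{1,2,3\}$. Let $v^i$ have the entry $1$ at the two pairs $(i,j)$, the entry $3$ at the two pairs $(j,i)$, and zeros elsewhere. For $V=\{v^1,v^2,v^3\}$ we have $\mu=8$.

When an entry $t_{(j,l)}$ is the first to reach $L$, let $i$ be the third index and set $a_{(i,j)}=a_{(i,l)}=L$. Then $a\ge Lv^i$.

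Suppose that $\min(a,t)+C\mathbf 1\ge Lv$ with $v\in\operatorname{conv}V$. Some entry of $v$ is at least $4/3$, so for large $L$ the caps have been set. If $w$ is the weight of $v^i$ in $v$, then

$$3-w=v_{(i,j)}+v_{(i,l)}\le2+2C/L .$$

The four entries of $t$ involving $i$ thus add up to at least $8wL-4C\ge8L-20C$. In addition, $t_{(j,l)}\ge L$. Hence $V$ forces every $\nu<9$. By Lemmas 26 and 28, all trees lose a positive power of $1/\varepsilon$ against Algorithm 9 for this polynomial in $12$ variables.

The next construction repeats this loss many times.

**LEMMA 30.** *For every integer $h\ge1$ there is a set $V$ with $k=4h\binom{4h}h$ and $\mu=8h^2$ which forces $h^3/2$.*

*Proof.* The coordinates are the pairs $(j,S)$, where $j\in\{1,\dots,4h\}$ is called a row and $S$ is a set of $h$ rows. For a set $P$ of rows, put

$$t(j\mid P)=\sum_{S\supset P}t_{(j,S)},\qquad W(t\mid P)=\sum_{j\notin P}t(j\mid P).$$

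*Construction.* Let $\pi=(i_1,\dots,i_h)$ be a sequence of distinct rows, and let $P_l=\{i_1,\dots,i_l\}$, with $P_0=\varnothing$. Give row $i_l$ the rank $l-1$, and give all remaining rows the rank $h$. Let $V_\pi$ consist of all vectors with exactly one nonzero entry in each row, such that in a row $j$ of rank $\rho$ this entry equals $h+\rho$ and stands at some $(j,S)$ with $S\supset P_\rho$. Put $V=\bigcup_\pi V_\pi$. Then $|v|_1\le8h^2$ for $v\in V$.

*Claim.* Let $0\le\rho<h$, and let $i_1,\dots,i_\rho$ be distinct rows. If $v\in\operatorname{conv}V$ satisfies $v(i_l\mid P_{l-1})\le h+l-1$ for $l=1,\dots,\rho$, then $W(v\mid P_\rho)\ge3h^2$.

To see this, write $v$ as a convex combination, with positive weights, of vectors $v'$ from various sets $V_\pi$. Suppose that all these $\pi$ begin with $i_1,\dots,i_{l-1}$. Then row $i_l$ has rank at least $l-1$ in each of them. Thus $v'(i_l\mid P_{l-1})\ge h+l-1$, with equality only if $i_l$ is the $l$th term of $\pi$. The assumption on $v$ forces equality for every $v'$. By induction, all the $\pi$ begin with $i_1,\dots,i_\rho$. Each of the more than $3h$ rows $j\notin P_\rho$ then has $v'(j\mid P_\rho)\ge h$, and the claim follows.

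*The capping rule.* The rule works in rounds $l=1,\dots,h$. In round $l$ the set $P=P_{l-1}$ has been chosen, and the rule waits until $W(t\mid P)=h^2L$. At that moment, the average of $t(i\mid P)$ over $i\notin P$ is less than $hL/3$. Each $S\supset P$ contains $h-l+1$ of the $4h-l+1$ rows outside $P$, so the average of $W(t\mid P\cup\{i\})$ is at most $h^2L/4$. By Markov's inequality, some $i\notin P$ satisfies both

$$t(i\mid P)\le hL\qquad\text{and}\qquad W(t\mid P\cup\{i\})\le h^2L/2 .$$

The rule sets $i_l=i$ and caps the entries $(i,S)$ with $S\supset P$ by integers $a_{(i,S)}\ge t_{(i,S)}$ whose sum is $(h+l-1)L$. This ends the round.

These caps are admissible. Indeed, extend the rows chosen so far to a sequence $\pi$. The set $\operatorname{conv}V_\pi$ is a product of simplices, one for each row. It contains a vector $v$ which agrees with $a/L$ on the capped entries, and thus $a\ge Lv$.

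*Conclusion.* Each round begins with $W(t\mid P)\le h^2L/2$ and therefore takes at least $h^2L/2$ increases. After $h$ rounds, $|t|_1\ge h^3L/2$. It remains to show that, for large $L$, the condition $\min(a,t)+C\mathbf 1\in LK$ cannot hold earlier.

Otherwise there is a sequence $L\to\infty$ for which it holds after exactly $\rho<h$ completed rounds, with the same $\rho$ and the same rows $i_1,\dots,i_\rho$. Choose $v_L\in\operatorname{conv}V$ with $Lv_L\le\min(a,t)+C\mathbf 1$, and let $v$ be a limit point. The caps give $v(i_l\mid P_{l-1})\le h+l-1$ for $l\le\rho$. The unfinished round gives $W(v\mid P_\rho)\le h^2$. This contradicts the claim. ∎

**THEOREM 31.** *For every $\omega\ge1$ there are a polynomial $f$ in $2^{O(\omega)}$ variables and a number $\theta>0$ such that, as $\varepsilon\to0$,*

1. *Algorithm 9, with $B=0$ and $G=D$, examines $O(\varepsilon^{-\theta})$ intervals;*
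2. *for each fixed $d$, every $(\varepsilon,d)$-tree has $\Omega(\varepsilon^{-\omega\theta})$ leaves.*

*Proof.* Take $h=\lceil20\omega\rceil$ in Lemma 30, and define $f$ by (25). Put $\theta=9h^2/(2s)$, so that $\varepsilon^{-\theta}=2^{9h^2L}$. The first statement follows from Lemma 26 because $\mu=8h^2$. The second follows from Lemma 28 because $h^3/2\ge10\omega h^2$. ∎

*Remark 32.* Our lower bounds concern axis-parallel intervals and the estimates of Definitions 6 and 21. They do not cover monotonicity tests, interval Newton steps, or sums of squares relaxations. Arithmetic is assumed to be exact. The constants grow rapidly with $n$ and $q$, and no claim is made about practical running times. We do not know the smallest dimension in which trees can lose a power of $1/\varepsilon$.

## 7. SUMMARY

To minimize $f\in C^q(\Lambda)$, $q\ge2$, by balanced exclusion, one proceeds as follows.

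1. Bound the derivatives of order $q$, for instance with a dominant function. For a polynomial, take $q>\deg f$ and $B=0$.
2. Implement $D$ and $D_i$ from (3). They use the same Taylor coefficients as the lower bound.
3. Run Algorithm 9. It returns a value within $\varepsilon$ of the minimum, together with a certificate, after examining $O(I_\varepsilon(\Lambda))$ intervals.

If the global minimal points are interior, no cover based on the same Taylor estimate is smaller by more than a constant factor. For the polynomials of Theorem 31, no rule for choosing axes and cut positions attains even the same exponent.
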